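# Exact Permutation Weights in Polynomial Time for Online Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk evaluation and control when a learner collects its own data. Conformal methods account for this feedback through permutation weights, which sum over all $n!$ orderings of the data and retrain the learner on each one. Practical methods freeze the policy sequence instead. We show that the cost of the exact weights is determined by the affine dimension $r$ of the policy class. For any learner, we give a sampler that draws exactly from the conditional law of the ordering using $O(n^r)$ replays of the learner on average. It needs no stability, convergence, symmetry or positivity, and its weights are exactly valid at every computational budget. The key step is to realize the $n!$ likelihoods as volumes of disjoint simplices packed into a few boxes. The same packing transfers every order-invariant high-probability guarantee from i.i.d. data to feedback data, multiplying the failure probability by $O(n^r)$. Both bounds have the optimal order for every convex policy class. In particular, polynomially many replays suffice for all learners if and only if the class is finite-dimensional.

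## 1 Introduction

A learning system that chooses treatments, experiments or answers also chooses the data on which it will later be judged. Before such a system is updated, one would like to know the risk of the update, and usually the only evidence is the system's own log.

We study how to evaluate and control risk from this log. Each policy depends on earlier observations, so the data are neither independent nor exchangeable. This dependence is called feedback covariate shift (FCS) [1, 2].

Prinster et al. [2] identified the weights that restore conformal validity under FCS, and conformal policy control [3] uses them to select policies. Guo et al. [4] approximate them by Sinkhorn scaling and add a bootstrap to obtain asymptotic high-probability control. Two questions remain: (1) can the exact weights be *computed*, and (2) which high-probability guarantees *survive* feedback in finite samples?

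The first question is difficult because every ordering of the data produces a different policy sequence. The sum over orderings is therefore not the permanent of a fixed matrix, and swapping two observations can change every later policy. We avoid local moves. We give each observation a random height and let the learner collect the observations in a race. The heights that produce a given ordering form a simplex whose volume is proportional to the likelihood of that ordering. If the policies lie in an affine space of dimension $r$, all these simplices fit inside $O(n^r)$ boxes, and rejection sampling succeeds after $O(n^r)$ replays on average.

For the second question, we observe that the volume of each box is, up to a constant, an i.i.d. likelihood. Hence the unordered data are dominated by a small mixture of i.i.d. samples. This gives finite-sample risk bounds even for candidates trained on the same adaptive log.

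We prove matching lower bounds for both results, for every convex class. Guo et al. introduce a finite-dimensional affine structure as a technical assumption for their bootstrap. It turns out to be exactly the condition under which the permutation weights of a black-box learner are tractable.

## 2 Preliminaries and Related Work

### 2.1 Online Policy Learning and Risk Control

At round $t$, a context $X_t$ is drawn from a fixed law $\nu$, and an action $A_t$ in a finite set $\mathcal A$ is drawn from a policy $\pi_t(\cdot\mid X_t)$. An outcome $Y_t$ is then drawn from a fixed kernel given $(X_t,A_t)$. The outcome contains a loss $L_t\in[0,1]$ and anything else that is recorded, such as a reward. The context law and the outcome kernel are unknown.

Write $Z_t=(X_t,A_t,Y_t)$, and $\pi(z)=\pi(a\mid x)$ for $z=(x,a,y)$. Let $\mu$ be the measure formed from $\nu$, counting measure on $\mathcal A$, and the outcome kernel. Given the past, $Z_t$ has density $\pi_t$ with respect to $\mu$. We write $\mathbb E_q$ and $\mathbb P_q$ for i.i.d. sampling under a policy $q$. The risk of $q$ is $\ell(q)=\mathbb E_q[L]$.

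A **learner** maps every history $z_{1:t-1}$ to a policy in a known convex class $\Pi$. Let $r\le\infty$ be the dimension of the affine hull of $\Pi$. For example:

- Mixing a safe policy with an optimized one gives $r\le1$.
- Choosing among $K$ fixed policies gives $r\le K-1$.
- The model $\pi_t=b\,(1+\theta_t^{\mathsf T}f)$ of [4] gives $r\le\dim\theta_t$.

The update rule is arbitrary, and all maps are assumed measurable. We state proofs for deterministic learners. Remark 2 covers randomized ones.

### 2.2 Feedback Covariate Shift and Permutation Weights

**Exact Permutation Weights.** Consider $n$ observations, the last being the test point. For a permutation $\sigma$, let $\pi^\sigma_t$ be the learner's policy after the history $z_{\sigma(1)},\dots,z_{\sigma(t-1)}$. Define
$$
w(\sigma)=\prod_{t=1}^n\pi_t^\sigma(z_{\sigma(t)}),\qquad
p_i=\frac{\sum_{\sigma:\sigma(n)=i}w(\sigma)}{\sum_\sigma w(\sigma)},\qquad
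P=\sum_{i=1}^np_i\delta_{z_i}.
\tag{1}
$$
Let $\mathcal B$ be the bag, or multiset, of the observations. Given $\mathcal B$, the data are arranged according to $\sigma$ with probability proportional to $w(\sigma)$, so $Z_n$ has law $P$ [2, 5]. Weighted conformal prediction and risk evaluation rest on this fact. A fixed test policy outside $\Pi$ can be added to the class, which raises $r$ by at most one.

**Replays.** A replay runs the learner once through the observations, in an order that we choose one observation at a time after seeing the current policy. Direct evaluation of (1) takes $n!$ replays.

**Frozen Weights.** Guo et al. [4] replace $\pi_t^\sigma$ by the logged policy $\pi_t$. They scale the matrix $(\pi_t(Z_i))_{t,i}$ to be doubly stochastic and use its last row. Conformal policy control [3] uses importance weights against the average logged policy. Neither method replays the learner.

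**Addressing Limitations of Frozen Weights.** The distance from these approximations to (1) is not bounded in either paper. The high-probability guarantee of [4] is asymptotic, and it assumes fixed candidates, uniform positivity, an affine class and stabilizing policies. We keep only the affine class. Appendix A discusses further related work.

## 3 Method

We first construct an exact sampler for the ordering. We then use the same construction to select policies, with no replays. Algorithm 1 in Appendix B summarizes the sampler.

### 3.1 Exact Evaluation of the Permutation Weights

#### 3.1.1 Envelopes of a Policy Class

An **envelope** of $\Pi$ consists of policies $b_1,\dots,b_N$, numbers $c_1,\dots,c_N\ge1$, and a map $\kappa:\Pi\to\{1,\dots,N\}$ such that, pointwise,
$$
\pi\le c_{\kappa(\pi)}\,b_{\kappa(\pi)}\qquad\text{for all }\pi\in\Pi.
$$
The $b_j$ need not belong to $\Pi$. The **cost** of the envelope is $S_n=\sum_jc_j^n$.

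**Proposition 1 (Cost of an envelope).** *For each $n$, an envelope can be chosen as follows.*

*(a) If $r<\infty$, then $S_n\le(r+1)e^r(2n+1)^r$.*

*(b) Suppose $\Pi$ is the convex hull of the softmax policies $\pi_\theta(a\mid x)\propto\exp(\theta^{\mathsf T}\varphi(x,a))$, with $\theta\in[-1,1]^k$ and $\|\varphi\|_1\le F$. Then $\log S_n=O_{k,F}\big(\log^{k+1}(2n|\mathcal A|)\big)$.*

#### 3.1.2 Sampling an Ordering

Fix the observations $z_{1:n}$ and heights $h\in[0,\infty)^n$. The **race** starts with residuals equal to $h$. At step $t=1,\dots,n$ it does the following.

1. Obtain the learner's policy $\pi_t^\sigma$ from the observations placed so far.
2. Among unplaced $i$ with $\pi_t^\sigma(z_i)>0$, find the one that minimizes its residual divided by $\pi_t^\sigma(z_i)$. Call it $\sigma(t)$, and call the minimum $\xi_t$. Break ties by index, and fail if there is no such $i$.
3. Subtract $\xi_t\pi_t^\sigma(z_i)$ from the residual of every unplaced $i$, and place $\sigma(t)$.

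A race uses one replay and $O(n^2)$ policy evaluations. Put
$$
\Xi=\Big\{\xi\in(0,\infty)^n:\sum_t\xi_t<1\Big\},\qquad
\bar\pi=\frac{\sum_t\xi_t\pi_t^\sigma}{\sum_t\xi_t}\in\Pi,\qquad
\mathrm{Box}_j=\prod_{i=1}^n[0,c_jb_j(z_i)].
$$
Let $C_{\sigma,j}$ be the set of heights for which the race returns $\sigma$ with $\xi\in\Xi$ and $\kappa(\bar\pi)=j$. These sets are disjoint by definition. Let $D\sim\mathrm{Dirichlet}(1,\dots,1)$, and let $\tau_j(\sigma)$ be the probability that $\kappa(\sum_tD_t\pi_t^\sigma)=j$.

**Theorem 1 (Likelihoods as volumes).** *For every learner, every $z_{1:n}$, and all $\sigma$ and $j$,*
$$
C_{\sigma,j}\subseteq\mathrm{Box}_j,\qquad
\operatorname{vol}(C_{\sigma,j})=\frac{w(\sigma)\,\tau_j(\sigma)}{n!}.
$$

One **trial** of our sampler picks $j$ with probability proportional to $\operatorname{vol}(\mathrm{Box}_j)$, draws $h$ uniformly from that box, and runs the race. It accepts the resulting ordering if $\xi\in\Xi$ and $\kappa(\bar\pi)=j$. Suppose that $M$ of $R$ trials accept. We let $\widehat P$ be the empirical distribution of $M+1$ points: $Z_n$ and the last observation of each accepted ordering.

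**Remark 1.** The learner determines the shapes and positions of the cells $C_{\sigma,j}$, but it cannot move them outside the boxes, which depend only on the class and the bag. This is why the update rule needs no regularity.

**Remark 2.** For a randomized learner, draw a fresh seed in each replay. Theorem 1 holds for each seed. Averaging over the seed replaces $w$ by the true likelihood, and Theorems 2 and 3 follow unchanged. The sampler never has to evaluate this average.

### 3.2 Policy Control with Finite-Sample High-Probability Guarantees

After round $n$, draw a fresh $D\sim\mathrm{Dirichlet}(1,\dots,1)$ and compute from the logged policies
$$
J=\kappa\Big(\sum_{t=1}^nD_t\pi_t\Big).
\tag{2}
$$
We then treat the data as an i.i.d. sample from the known policy $b_J$. Any method that ignores the order of the data may be applied, with its failure probability divided by $S_n$.

Here is one instance. Each record carries an independent fair coin, included in $Y_t$, which assigns it to training or calibration. An arbitrary procedure receives the training records in shuffled order, with a fresh seed, and returns candidates $q_{n,\lambda}$ indexed by a finite set $\Lambda$. With $m$ calibration records and a fixed truncation level $W\ge1$, set
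$$
\mathrm{UCB}_n(\lambda)=1-\frac1m\sum_{i\in\mathrm{cal}}\min\Big\{\frac{q_{n,\lambda}(Z_i)}{b_J(Z_i)},W\Big\}(1-L_i)
+W\sqrt{\frac{\log\big(n(n+1)|\Lambda|S_n/\delta\big)}{2m}}.
\tag{3}
$$
If $m=0$, set $\mathrm{UCB}_n(\lambda)=1$. We select any candidate with $\mathrm{UCB}_n(\lambda)\le\alpha$. If there is none, we use a fallback policy known to have risk at most $\alpha$.

## 4 Theoretical Analysis

Theorem 2 analyzes the sampler, and Theorem 3 justifies the selection rule. Theorem 4 shows that neither can be improved in its dependence on $n$.

**Theorem 2 (Exact sampling and exact validity).** *For every learner with values in $\Pi$ and every $R\ge0$, the following hold.*

*(a) Given $\mathcal B$ and $M$, the observed sequence and the $M$ accepted rearrangements are i.i.d. If trials are repeated until one accepts, their expected number is at most $S_n$.*

*(b) Given $(\mathcal B,\widehat P)$, the test point $Z_n$ has law $\widehat P$. Hence, for every score $s$ that may depend on the bag,*
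$$
\mathbb P\Big(\widehat P\{z:s(z)\ge s(Z_n)\}\le\alpha\Big)\le\alpha.
$$

*(c) For every $[0,1]$-valued loss $g$ that may depend on the bag,*
$$
\mathbb E\big(\widehat Pg-Pg\big)^2\le\frac{S_n}{4(R+1)},\qquad
\mathbb E\,\mathrm{TV}(\widehat P,P)\le\frac12\sqrt{\frac{nS_n}{R+1}}.
$$

**Remark 3.** Expectations include the randomness of the data. For finite $r$, the exact weighted risk is obtained to root-mean-square error $\varepsilon$ with $O(n^r/\varepsilon^2)$ replays. For softmax classes with a fixed number of parameters, the cost is quasi-polynomial. Validity in (b) holds at any budget. As usual, a prediction set is formed by running the procedure at each hypothesized test outcome.

**Theorem 3 (Transfer from i.i.d. data to feedback data).** *For every learner with values in $\Pi$ and all nonnegative permutation-invariant functions $F_1,\dots,F_N$,*
$$
\mathbb E\,F_J(Z_{1:n})\le\sum_{j=1}^Nc_j^n\,\mathbb E_{b_j}F_j(Z_{1:n}).
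$$
*In particular, every permutation-invariant event $E$ satisfies $\mathbb P(E)\le S_n\max_j\mathbb P_{b_j}(E)$.*

**Corollary 1 (Finite-sample high-probability risk control).** *With probability at least $1-\delta$, we have $\ell(q_{n,\lambda})\le\mathrm{UCB}_n(\lambda)$ for all $n\ge1$ and all $\lambda\in\Lambda$. On this event, every selected policy has risk at most $\alpha$.*

**Remark 4.** Only the policies that collect the log must lie in $\Pi$. The candidates may be arbitrarily complex, and the calibration records may have influenced how the training records were collected. For finite $r$, this influence adds $O(r\log n)$ to the logarithm in (3). Martingale bounds [6] already cover candidates fixed in advance, but they do not directly apply to a candidate trained on later data.

**Theorem 4 (Optimality for every class).** *Let $\Pi$ be convex with affine dimension at least $r$, where $1\le r<\infty$. There are an environment and constants $c,\gamma>0$, with $\gamma$ depending on $\Pi$ but not on $r$, such that the following hold for all large $n$.*

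*(a) Suppose an algorithm receives the data, the logged policies and replay access. Suppose that for every deterministic learner with values in $\Pi$, it estimates $\sum_ip_iL_i$ within $\gamma$ with probability at least $0.9$. Then for some such learner it uses at least $cn^r$ replays in expectation.*

*(b) Some permutation-invariant event has probability at least $1/3$ under a learner with values in $\Pi$, and at most $1/(cn^r)$ under i.i.d. sampling from any policy.*

**Remark 5.** By Theorems 2–4, the replay complexity and the best transfer factor are both $\Theta(n^r)$ for a class of dimension $r$. For an infinite-dimensional class, both are superpolynomial. Part (a) also shows that when $r\ge1$, no function of the data and the frozen policies approximates (1) for all learners.

**Proof Sketch:** A learner with $r$ degrees of freedom can steer $r$ empirical sums to within $O(1)$ of any of about $n^r$ targets. It can therefore write a message of about $r\log n$ nats into the bag. We let the message be a random function of the order of the early observations. To evaluate the weights, an algorithm must find another order that writes the same message. Complete proofs are in Appendices C–E.

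## 5 An Example

Freezing can cost validity even for a classical design. Consider two actions, no context, and independent uniform outcomes $U_t$. Efron's biased coin [7] plays the action that has been used less often with probability $1-\epsilon$, and plays uniformly when the counts are tied. Here $r=1$ and every action probability is at least $\epsilon$. Let $n$ be odd, and define the score
$$
s(z)=u\cdot\mathbf 1\{a\text{ is the majority action in the bag}\}.
$$

**Proposition 2 (Frozen weights undercover).** *Let $\epsilon,\alpha\in(0,1/2)$, and let $Q$ be the Sinkhorn scaling of $(\pi_t(Z_i))_{t,i}$. Along odd $n$,*
$$
\liminf_{n\to\infty}\ \mathbb P\Big(\sum_iQ_{n,i}\mathbf 1\{s(Z_i)\ge s(Z_n)\}\le\alpha\Big)\ge2\alpha\,\frac{1-2\epsilon}{1-\epsilon}.
$$

**Remark 6.** With $\epsilon=\alpha=0.1$, the limiting miscoverage exceeds $17\%$. This does not contradict the bootstrap theorem of [4], which concerns fixed losses and stabilizing policies. In the same example, our weights are exactly valid and need $O(n)$ replays per accepted ordering. The proof is in Appendix F.

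## 6 Conclusion

The affine dimension of the policy class determines both the cost of exact permutation weights and the price of carrying i.i.d. guarantees over to feedback data. The sampler is practical only for small $r$, and its cost is counted in replays, which are expensive if the learner itself calls the sampler. Our lower bound concerns black-box learners that may use the order of their data. Whether order-invariant learners admit a smaller exponent remains open.

## Appendix A. Related Work

**Permutation Weight Approximation.** Prinster et al. [2] keep only the last few factors of the likelihood. Monte Carlo tests based on importance sampling [8, 9] or Markov chains [10] are valid at any budget, so validity alone is not new. For a general learner, however, their weights may degenerate or their chains may fail to move. To our knowledge, Theorem 2 is the first polynomial accuracy guarantee for (1) that allows contexts and an arbitrary update rule.

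**Permanents.** Without feedback, the denominator of (1) is a permanent. It can then be approximated in randomized polynomial time [11], and computed exactly in polynomial time at fixed rank [12]. Upper bounds on permanents of low-rank matrices appear in [13, 14]. Inequality (4) below is a bound of this kind in which each row may depend on the columns already used.

**Reductions to I.I.D. Data.** For finitely many arms, it is standard to give each arm a tape of i.i.d. outcomes and take a union bound over the counts; see, for example, [15]. This is the closest antecedent of Theorem 3. De Finetti reductions [16] also dominate a symmetric law by a mixture of product laws, with an exponent set by the alphabet size. Our exponent is set by the policy class, and the observation space is arbitrary.

**Borrowed Tools.** The race is the soft local time construction of Popov and Teixeira [17], run on a fixed finite set of points. Assigning each cell to a single box follows [18]. Proposition 1(a) uses a barycentric spanner [19], and Lemma 1 is a drift argument in the style of [20].

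## Appendix B. Algorithm

**Algorithm 1** (Permutation weights by replay)

**Require:** observations $Z_{1:n}$, an envelope $(b_j,c_j,\kappa)$, replay access, and a budget $R$.

1. Compute $V_j=c_j^n\prod_ib_j(Z_i)$ for each $j$. Start a list containing $Z_n$.
2. Repeat $R$ times:
   - Draw $j$ with probability proportional to $V_j$.
   - Draw $h_i\sim\mathrm{Unif}[0,c_jb_j(Z_i)]$ independently for $i=1,\dots,n$.
   - Run the race to obtain $(\sigma,\xi,\bar\pi)$.
   - If the race finishes with $\xi\in\Xi$ and $\kappa(\bar\pi)=j$, append $Z_{\sigma(n)}$ to the list.
3. Return the empirical distribution $\widehat P$ of the list.

Step 1 takes $nN\le nS_n$ evaluations. For finite $r$, the map $\kappa$ only rounds $r+1$ coordinates.

## Appendix C. More Details on the Permutation Weights

### C.1 Proof of Proposition 1

**(a)** Every policy sums to one over actions, so the linear span of $\Pi$ has dimension $r+1$. The closure of $\Pi$ in this span is compact and consists of policies. Choose $e_0,\dots,e_r$ in the closure to maximize the absolute value of their determinant. By Cramer's rule, each $\pi\in\Pi$ equals $\sum_l\theta_le_l$ with $|\theta_l|\le1$. Summing over actions gives $\sum_l\theta_l=1$.

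Let $\kappa(\pi)$ be the integer vector $j$ with $j_l=\lceil n\theta_l\rceil$. Then $|j_l|\le n$ and $n\le\sum_lj_l\le n+r$, so there are at most $(r+1)(2n+1)^r$ such vectors. For each one that occurs, put
$$
c_j=\frac1n\sum_lj_l,\qquad b_j=\frac1{nc_j}\sum_lj_le_l.
$$
Since $e_l\ge0$, we have $c_jb_j\ge\pi\ge0$, and so $b_j$ is a policy. Finally, $c_j^n\le(1+r/n)^n\le e^r$.

**(b)** Take complex $\theta$ with $|\operatorname{Im}\theta_l|\le1/F$ for all $l$. Each exponential in the softmax has argument in $[-1,1]$. Thus $\pi_\theta(a\mid x)$ is analytic there and bounded by $1/\cos1<2$.

Apply the Chebyshev coefficient bound for analytic functions [21, Theorem 8.1] in each variable. The coefficient of multi-degree $\mathbf d$ is at most $2^{k+1}\varrho^{-\|\mathbf d\|_1}$ in absolute value, uniformly in $(x,a)$, for some $\varrho=\varrho(F)>1$. Let $\eta=1/(4n|\mathcal A|)$. Truncating the expansion shows that every $\pi_\theta$, and hence every member of $\Pi$, is within $\eta$ in supremum norm of one linear space of dimension $d=O_{k,F}(\log^k(1/\eta))$.

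The ball of radius $2$ in that space has an $\eta$-net of size at most $(5/\eta)^d$. Therefore $\Pi$ has a $4\eta$-net $\{\pi^{(j)}\}\subseteq\Pi$ of at most this size. Take $c_j=1+1/n$ and $b_j=(\pi^{(j)}+4\eta)/c_j$, and let $\kappa$ return the first net point within distance $4\eta$. Then $S_n\le e(5/\eta)^d$. ∎

### C.2 Proof of Theorem 1

If $w(\sigma)=0$, the race never returns $\sigma$ and there is nothing to prove. Otherwise, define a linear map $H_\sigma$ by
$$
H_\sigma(\xi)_{\sigma(t)}=\sum_{s\le t}\xi_s\,\pi_s^\sigma(z_{\sigma(t)}),\qquad t=1,\dots,n.
$$

**Step 1: the race inverts $H_\sigma$.** If the race on $h$ returns $(\sigma,\xi)$, the residual of $\sigma(t)$ reaches zero at step $t$. Hence $h=H_\sigma(\xi)$.

Conversely, let $h=H_\sigma(\xi)$ with $\xi\in\Xi$, and suppose the first $t-1$ steps agree with $(\sigma,\xi)$. For $u\ge t$, the residual of $\sigma(u)$ is
$$
\sum_{s=t}^u\xi_s\pi_s^\sigma(z_{\sigma(u)}).
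$$
For $u=t$, this equals $\xi_t\pi_t^\sigma(z_{\sigma(t)})$, and $\pi_t^\sigma(z_{\sigma(t)})>0$. For $u>t$, it strictly exceeds $\xi_t\pi_t^\sigma(z_{\sigma(u)})$, because the term $s=u$ is positive. So step $t$ returns $\sigma(t)$ and $\xi_t$. By induction,
$$
C_{\sigma,j}=H_\sigma\big(\{\xi\in\Xi:\kappa(\bar\pi)=j\}\big).
$$

**Step 2: volume.** After its rows are permuted, $H_\sigma$ is triangular with determinant $w(\sigma)$. The set $\Xi$ has volume $1/n!$. If $\xi$ is uniform on $\Xi$, then $\xi/\sum_t\xi_t$ is $\mathrm{Dirichlet}(1,\dots,1)$. This gives the volume formula.

**Step 3: containment.** For $h=H_\sigma(\xi)\in C_{\sigma,j}$,
$$
0\le h_i\le\sum_{s=1}^n\xi_s\pi_s^\sigma(z_i)\le\bar\pi(z_i)\le c_jb_j(z_i).\qquad∎
$$

Since the cells are disjoint, Theorem 1 gives the pointwise inequality
$$
\frac1{n!}\sum_\sigma w(\sigma)\tau_j(\sigma)\le c_j^n\prod_{i=1}^nb_j(z_i).
\tag{4}
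$$

## Appendix D. Proofs of the Upper Bounds

The data have density $w(\mathrm{id})$ with respect to $\mu^n$. Rearranging $z_{1:n}$ by $\sigma$ preserves $\mu^n$, and it turns $w(\mathrm{id})$ and $\tau_j(\mathrm{id})$ into $w(\sigma)$ and $\tau_j(\sigma)$. So when we integrate a permutation-invariant function, we may average these factors over $\sigma$.

### D.1 Proof of Theorem 2

Put $\bar w=\frac1{n!}\sum_\sigma w(\sigma)$ and $V=\sum_jV_j$. Both are permutation-invariant. Summing (4) over $j$ gives $V\ge\bar w$, and $\bar w>0$ almost surely.

**(a)** By Theorem 1, a trial accepts the ordering $\sigma$ with probability
$$
\sum_{j:V_j>0}\frac{V_j}{V}\cdot\frac{\operatorname{vol}(C_{\sigma,j})}{V_j}=\frac{w(\sigma)}{n!\,V}.
$$
So it accepts with probability $\rho=\bar w/V$, and an accepted ordering has law proportional to $w$. Both $\rho$ and the law of the accepted sequence depend on the data only through $\mathcal B$. That law is also the conditional law of the observed sequence given $\mathcal B$, which proves the first claim.

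The expected number of trials until acceptance is
$$
\mathbb E\frac1\rho=\int_{\bar w>0}\frac V{\bar w}\,\bar w\,d\mu^n\le\sum_jc_j^n\int\prod_ib_j(z_i)\,d\mu^n=S_n.
\tag{5}
$$

**(b)** Given $(\mathcal B,M)$, the $M+1$ points in the list are i.i.d. from $P$. Given their empirical distribution $\widehat P$ as well, the first point has law $\widehat P$. Averaging over $M$ proves the first claim. The second holds because the upper-tail probability of a draw, computed under its own law, is a valid p-value.

**(c)** Given $(\mathcal B,M)$, the mean squared error is at most $1/(4(M+1))$. The measure $P$ has at most $n$ atoms, so by Cauchy–Schwarz the expected total variation is at most $\frac12\sqrt{n/(M+1)}$. Given $\mathcal B$, we have $M\sim\mathrm{Binomial}(R,\rho)$, and therefore
$$
\mathbb E\Big[\frac1{M+1}\,\Big|\,\mathcal B\Big]=\frac{1-(1-\rho)^{R+1}}{(R+1)\rho}\le\frac1{(R+1)\rho}.
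$$
Now apply (5) and Jensen's inequality. ∎

### D.2 Proof of Theorem 3

Given the data, $J=j$ with probability $\tau_j(\mathrm{id})$. Averaging over $\sigma$ and using (4),
$$
\mathbb E\big[F_j\mathbf 1\{J=j\}\big]=\int F_j\,\frac1{n!}\sum_\sigma w(\sigma)\tau_j(\sigma)\,d\mu^n\le c_j^n\,\mathbb E_{b_j}F_j.
$$
Sum over $j$. ∎

### D.3 Proof of Corollary 1

Fix $n$. Let $F_j$ be the probability, over the shuffle and the training seed, that (3) computed with $b_j$ falls below the true risk for some $\lambda$. This is a permutation-invariant function of the records.

Under $\mathbb P_{b_j}$, condition on the coins, the training records and the candidates. The calibration records are then i.i.d. from $b_j$. Each summand in (3) lies in $[0,W]$ and has mean at most $1-\ell(q_{n,\lambda})$. Hoeffding's inequality and a union bound over $\Lambda$ give
$$
\mathbb E_{b_j}F_j\le\frac{\delta}{n(n+1)S_n}.
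$$
By Theorem 3, the failure probability at round $n$ is at most $\delta/(n(n+1))$. These bounds sum to $\delta$. ∎

## Appendix E. Proof of Theorem 4

### E.1 The Environment

Choose $e_0,e_1\in\Pi$ and a pair $(x_0,a_0)$ with $e_1(a_0\mid x_0)>e_0(a_0\mid x_0)$. Let $\gamma$ be one sixteenth of this difference. Extend $e_0,e_1$ to affinely independent policies $e_0,\dots,e_r\in\Pi$. They are also linearly independent, and they remain so on some finite set of contexts containing $x_0$.

Let $\nu$ have full support on this set, with $\nu(x_0)\ge1/2$. The loss is $L=\mathbf 1\{(X,A)=(x_0,a_0)\}$. The outcome also contains an independent reward $U\sim\mathrm{Unif}[0,1]$. Set
$$
\Delta=\ell(e_1)-\ell(e_0)\ge8\gamma,\qquad
\eta=\frac{\Delta}{640},\qquad
k=\Big\lceil\frac{r+1}{\eta^2}\Big\rceil,\qquad
m=\lfloor n/2\rfloor,
$$
and let $e_*=\frac1{r+1}\sum_le_l$.

By linear independence, there is an $\mathbb R^r$-valued function $\phi(x,a)$ with any prescribed means under $e_0,\dots,e_r$. Take these means to be the vertices of a regular simplex that is centered at zero and contains the unit ball. Then $\mathbb E_{e_*}\phi=0$, and every unit vector is the mean of $\phi$ under a mixture of the $e_l$. Put $\Phi=\max\|\phi\|\ge1$ and $T_t=\sum_{s\le t}\phi(X_s,A_s)$.

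### E.2 Writing a Message into the Bag

Our learners have four phases.

1. In rounds $1,\dots,m$, play $e_*$. From these observations, choose a target $v\in\mathbb R^r$ with $\|v\|\le n/8$ and a bit $\beta$.
2. In rounds $m+1,\dots,n-k$, play the mixture under which $\phi$ has mean $(v-T_{t-1})/\|v-T_{t-1}\|$. Play $e_*$ if $T_{t-1}=v$.
3. In rounds $n-k+1,\dots,n-1$, play $e_*$.
4. In round $n$, play $e_\beta$.

**Lemma 1 (Steering).** *There is a constant $G$ such that, for all large $n$ and every rule for choosing $(v,\beta)$, we have $\mathbb P(\|T_n-v\|\ge G/2)\le\eta$.*

*Proof.* Let $d_t=\|T_t-v\|$ for $t\ge m$, so that $|d_t-d_{t-1}|\le\Phi$. In phase 2, suppose $d_{t-1}\ge\Phi^2$. The inequality $\sqrt{d^2+y}\le d+y/(2d)$ gives
$$
\mathbb E[d_t-d_{t-1}\mid Z_{1:t-1}]\le-1+\frac{\Phi^2}{2d_{t-1}}\le-\frac12.
$$
Put $s=1/(4\Phi^2)$. We use Hoeffding's lemma when $d_{t-1}\ge\Phi^2$, and the bound $sd_t\le1/2$ otherwise. In both cases,
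$$
\mathbb E[e^{sd_t}\mid Z_{1:t-1}]\le e^{-3s/8}e^{sd_{t-1}}+2.
$$

With probability tending to one, $\|T_m\|\le n/32$, and then $d_m\le5n/32$. For large $n$, this is at most $\frac38(n-k-m)$. On this event, iterating the last display gives
$$
\mathbb E[e^{sd_{n-k}}\mid Z_{1:m}]\le1+\frac2{1-e^{-3s/8}}.
$$
The lemma follows from Markov's inequality and $d_n\le d_{n-k}+k\Phi$. ∎

Let $\mathcal V=\{v\in G\mathbb Z^r:\|v\|\le n/8\}$, and choose $c>0$ such that $|\mathcal V|\ge10cn^r$ for large $n$. Let $\hat v$ be the point of $\mathcal V$ nearest to $T_n$, with ties broken by a fixed rule. It is a function of the bag. For targets in $\mathcal V$, Lemma 1 gives
$$
\mathbb P(\hat v\ne v)\le\eta.
\tag{6}
$$

### E.3 Proof of Part (b)

Choose $\chi:[0,1]\to\mathcal V$ so that $\chi(\min_{t\le n}U_t)$ is uniform on $\mathcal V$. The event
$$
E=\Big\{\hat v=\chi\Big(\min_{t\le n}U_t\Big)\Big\}
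$$
is permutation-invariant. Under i.i.d. sampling, the rewards are independent of $\hat v$, so $E$ has probability $1/|\mathcal V|$.

Now let the learner choose $v=\chi(\min_{t\le m}U_t)$ and $\beta=0$. The smallest reward falls in phase 1 with probability $m/n$. By (6), $\mathbb P(E)\ge m/n-\eta\ge1/3$ for large $n$. ∎

### E.4 Proof of Part (a)

Let $\omega_0$ be the rank pattern of $U_1,\dots,U_m$. It is uniform over the $m!$ patterns and independent of the bag of $Z_{1:m}$. A **table** assigns to every pattern $\omega$ an entry $(v(\omega),\beta(\omega))\in\mathcal V\times\{0,1\}$. It defines a deterministic learner, which uses $(v,\beta)=(v(\omega_0),\beta(\omega_0))$.

For $v'\in\mathcal V$, let $f_{v'}$ be the fraction of patterns with target $v'$ whose bit is one. Set $f_{v'}=1/2$ if there are no such patterns. Write $\zeta(v')=\ell(e_0)+\Delta f_{v'}$.

**Step 1: the exact weights reveal $f_v$.** Fix a table, and condition on $v$ and the bag of $Z_{1:n-k}$. Phase 2 depends on phase 1 only through $v$ and $T_m$. So $\omega_0$ is still uniform among the patterns with target $v$, and $\beta$ is Bernoulli$(f_v)$. The last $k$ observations are therefore conditionally independent. The first $k-1$ come from $e_*$, and the last comes from
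$$
q=(1-f_v)e_0+f_ve_1,\qquad \ell(q)=\zeta(v).
$$

Let $\mathcal G$ be generated by $v$, the bag of $Z_{1:n-k}$, and the bag of the last $k$ observations. Put $g=q/e_*\le r+1$. With sums taken over the last $k$ rounds,
$$
\mathbb E[L_n\mid\mathcal G]=\frac{\sum_ig(Z_i)L_i}{\sum_ig(Z_i)}.
$$
Conditionally, the bag of these rounds has density $k^{-1}\sum_ig(Z_i)$ relative to i.i.d. sampling from $e_*$. The conditional mean of $|\mathbb E[L_n\mid\mathcal G]-\zeta(v)|$ is thus
$$
\mathbb E_{e_*}\Big|\frac1k\sum_ig(Z_i)\big(L_i-\ell(q)\big)\Big|\le\sqrt{\frac{r+1}{k}}\le\eta.
$$
Here we used that the summands are centered and that $\mathbb E_{e_*}g^2\le r+1$.

By (6), $\mathbb E|\zeta(v)-\zeta(\hat v)|\le\eta$. Moreover, $\zeta(\hat v)$ is a function of $\mathcal B$, the bag $\mathcal B$ is $\mathcal G$-measurable, and $\sum_ip_iL_i=\mathbb E[L_n\mid\mathcal B]$. Conditional Jensen gives $\mathbb E|\sum_ip_iL_i-\zeta(\hat v)|\le2\eta$. Hence
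$$
\mathbb E\Big|\sum_ip_iL_i-\zeta(v)\Big|\le3\eta.
\tag{7}
$$

**Step 2: a random table.** Draw $u_{v'}$ uniformly from $\{1/4,3/4\}$, independently for each $v'\in\mathcal V$. Then, independently for each pattern, draw $v(\omega)$ uniformly from $\mathcal V$ and $\beta(\omega)\sim\mathrm{Bernoulli}(u_{v(\omega)})$.

Since $m!/|\mathcal V|\to\infty$, the number of patterns that share the target $v$ tends to infinity in probability. Their bits are i.i.d. given $u_v$, so $\mathbb E|f_v-u_v|\le\eta$ for large $n$. By (7) and Markov's inequality,
$$
\mathbb P\Big(\Big|\sum_ip_iL_i-\ell(e_0)-\Delta u_v\Big|\ge\frac\Delta8\Big)\le\frac{32\eta}{\Delta}=0.05.
$$
The two possible values of $\ell(e_0)+\Delta u_v$ are $\Delta/2$ apart, and $\gamma\le\Delta/8$. Rounding the algorithm's estimate therefore recovers $u_v$ with probability at least $0.85$.

**Step 3: recovering $u_v$ takes many replays.** The data and the logged policies depend on the table only through the entry at $\omega_0$. Reveal this entry for free. Each replay can be simulated by looking up one entry, namely that of the rank pattern of its first $m$ observations.

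Call a lookup a *hit* if its pattern is new and its target is $v$. Each new lookup is a hit with conditional probability $1/|\mathcal V|$. If the algorithm uses $R$ replays, the probability of any hit is therefore at most $\mathbb ER/|\mathcal V|$.

Modify the algorithm so that at its first hit it stops and guesses, without reading the bit. Everything it then sees is conditionally independent of $u_v$ given $\beta(\omega_0)$. A single such bit identifies $u_v$ with probability at most $3/4$. The two algorithms agree unless there is a hit, so
$$
0.85\le0.75+\frac{\mathbb ER}{|\mathcal V|}.
$$
Thus $\mathbb ER\ge|\mathcal V|/10\ge cn^r$ on average over tables, and hence for some table. ∎

## Appendix F. Proof of Proposition 2

The absolute difference of the two counts is a birth–death chain. It moves from $0$ to $1$, and from any other state it moves down with probability $1-\epsilon$. Along even times, its probability of being zero converges to $(1-2\epsilon)/(1-\epsilon)$ [7]. We work on the event that the counts are tied after round $n-1$. Then $\pi_n$ is uniform and $A_n$ is the majority action.

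The Sinkhorn matrix has the form $Q_{t,i}=u_t\pi_t(A_i)v_{A_i}$, since equal columns receive equal scalings. Let $N_0,N_1$ be the final counts, and put $y=N_1v_1/(N_0v_0)$. Eliminate $u_t$ using the row sums, and add up the columns with action $1$. This gives
$$
\sum_{t=1}^n\frac{y\,\pi_t(1)}{\pi_t(0)+y\,\pi_t(1)}=N_1.
$$
At $y=1$, the left side is $\sum_t\pi_t(1)$, which equals $N_1+O_p(\sqrt n)$ by martingale orthogonality. The left side increases in $y$, with derivative at least $n\epsilon(1-\epsilon)/4$ on $[1/2,2]$. Hence $y\to1$ in probability.

The last row of $Q$ therefore gives total mass $1/2+o_p(1)$ to each action, spread equally over its observations. The outcomes are i.i.d. uniform and independent of the actions. By the Glivenko–Cantelli theorem, the weighted p-value equals $(1-U_n)/2+o_p(1)$. It is at most $\alpha$ with conditional probability tending to $2\alpha$. Multiplying by the limiting probability of a tie proves the claim. ∎
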